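\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\rate}{\mathfrak{c}}

\begin{document}
\title[The cost of following a Wasserstein geodesic]{The cost of following a Wasserstein geodesic with linear-control neural ODE\lowercase{s}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
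In this paper, we study the cost of following a whole $W_2$-geodesic with the flow of a neural ODE that is linear in finitely many open-loop controls. Let $\cost(\e)$ be the least $L^2$-norm of a control whose flow stays uniformly $\e$-close to the displacement interpolation of the optimal transport map $T$. For every analytic system containing the constant and Gaussian fields of Agrachev and Sarychev, and for every bi-Lipschitz optimal map of exact H\"older regularity $s\geq1$ on a convex domain, we prove that
\[
\limsup_{\e\to0}\frac{\log\cost(\e)}{\log^2(1/\e)}=\frac{2s-1}{2s^2\log2}.
\]
The constant depends neither on the dimension nor on the controlled fields. The map $T$ alone can be reached at a polynomial cost, whereas following the path at a polynomial cost forces $T$ to be analytic. Finally, we show that a cost $\exp(c\log^2(1/\e))$ may be unavoidable even when only the transported measures are required to stay close to the geodesic.

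\subsection*{Keywords:} Optimal transport, Linear-control neural ODEs, Cost of tracking, Nonholonomic motion planning.

\subsection*{Mathematics Subject Classification:} 93B05, 49Q22, 41A27, 53C17.
\end{abstract}

\maketitle

\section*{Introduction}
\renewcommand{\theequation}{I.\arabic{equation}}

In this paper, we ask how large a control has to be if its flow is to carry out an optimal transport at every instant of the evolution. The dynamics is
\begin{equation}\label{eq:system}
\dot x(t)=F(x(t))u(t)=\sum_{i=1}^kF_i(x(t))u_i(t),\qquad u\in L^2([0,1],\R^k),
\end{equation}
where $F_1,\ldots,F_k$ are fixed vector fields on $\R^n$, and we write $\Phi_u^{(t,t')}$ for the flow from time $t$ to time $t'$. The model case, due to Agrachev and Sarychev \cite{AS2}, consists of the $2n$ fields
\begin{equation}\label{eq:gauss}
\frac{\partial}{\partial x_i},\qquad g(x)\frac{\partial}{\partial x_i},\qquad\mbox{where } g(x):=e^{-|x|^2/(2\zeta)},\quad\zeta>0.
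\end{equation}
Let $T$ be the $W_2$-optimal map from a measure $\mu$ on a domain $\Omega$ to a measure $\nu$, and set $T_t:=(1-t)\Id+tT$. Scagliotti and Farinelli \cite{SF} proved that, for regular data, $T$ is a uniform limit of final-time flows $\Phi_u^{(0,1)}$. They also noted \cite[Remark~9]{SF} that the intermediate measures need not be close to the geodesic $\eta_t:=T_{t\,\#}\mu$, and they recovered the latter by interpolating afterwards.

It is natural to ask what it would cost to make the flow itself follow the geodesic, all the more so since straight trajectories are often promoted when neural ODEs are trained \cite{FJNO}. We therefore introduce
\begin{align}
\cost(\e)&:=\inf\Big\{\|u\|_{L^2}:\ \sup_{t\in[0,1]}\sup_{x\in\Omega}|\Phi_u^{(0,t)}(x)-T_t(x)|\leq\e\Big\},\label{eq:cost}\\
\cost_W(\e)&:=\inf\Big\{\|u\|_{L^2}:\ \sup_{t\in[0,1]}W_2\big(\Phi^{(0,t)}_{u\,\#}\mu,\eta_t\big)\leq\e\Big\},\label{eq:costW}
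\end{align}
with $\inf\emptyset=+\infty$. Clearly $\cost_W\leq\cost$. We also set
\begin{equation}\label{eq:rate}
\rate(T):=\limsup_{\e\to0}\frac{\log(1+\cost(\e))}{\log^2(1/\e)},\qquad\Theta(s):=\frac1{\log2}\Big(\frac1s-\frac1{2s^2}\Big).
\end{equation}
The function $\Theta$ decreases on $[1,\infty)$ from $1/(2\log2)$ to $0$.

Our main result is that, for a bi-Lipschitz map $T$, the number $\rate(T)$ measures its H\"older exponent. If $T$ is H\"older of order $s$ and the system contains \eqref{eq:gauss}, then $\rate(T)\leq\Theta(s)$ (Theorem~\ref{thm:upper}). Conversely, for any analytic system, $\rate(T)<\Theta(s)$ implies that $T$ is locally H\"older of order $s$ (Theorem~\ref{thm:lower}). Hence $\rate(T)=\Theta(s)$ for \emph{each individual} map of exact regularity $s$ (Corollary~\ref{cor:exact}). In particular, adding analytic fields to \eqref{eq:gauss}, which is reported to be useful in practice \cite[Remark~4]{SF}, does not change this constant.

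For comparison, an elementary scaling argument reaches the end-point $T$ at a cost polynomial in $1/\e$ (Proposition~\ref{prop:endpoint}), while $\cost$ is polynomially bounded only if $T$ is analytic (Theorem~\ref{thm:analytic}). The gap survives if we forget the individual particles: there are densities with any prescribed number of derivatives for which $\log\cost_W(\e)$ is of order $\log^2(1/\e)$ (Theorem~\ref{thm:wass}).

The value of $\Theta$ can be guessed as follows. Near the prescribed path, only displacements of size $\e$ are allowed. The commutator of two such displacements with spatial frequency $K$ has frequency up to $2K$ and size $\e^2K$, so it must be repeated $1/(\e K)$ times to regain size $\e$. Since frequencies up to $\e^{-1/s}$ are needed, one expects the cost
\begin{equation}\label{eq:heuristic}
\prod_{1\leq2^j\leq\e^{-1/s}}\frac1{2^j\e}=\exp\big((\Theta(s)+o(1))\log^2(1/\e)\big).
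\end{equation}
The main point is that no control does better. A general flow driven by a control of norm $R$ is only guaranteed to be holomorphic in a strip of width $e^{-CR}$. We show that a flow which \emph{stays close to the identity on real points} loses analyticity far more slowly: multiplying the length of the control by one of the factors in \eqref{eq:heuristic} essentially only halves the strip (Proposition~\ref{prop:confined}).

The closest earlier result is \cite[Theorem~3]{AS1}. It states that flows generated by Lie brackets of $F_1,\ldots,F_k$ can be followed uniformly in time, and it gives no bound on the control. Qualitative $W_2$-tracking for neural ODEs with trainable inner weights was obtained in \cite{EGBO}, and \cite{El} estimates the switches needed in that setting, where no brackets are involved. The recent quantitative works \cite{ALZ,CLLS,GRB} are concerned with the final-time map. For a single particle, tracking by oscillating controls is classical \cite{Liu}. Its cost is the \emph{complexity of a path} studied by Jean \cite{Jean}, which is bounded by a power of $1/\e$ because finitely many brackets suffice. The quantity \eqref{eq:cost} is a counterpart of this complexity for diffeomorphisms. We are not aware of previous estimates of its growth, or of any superpolynomial lower bound for such a tracking problem.

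Several of our tools have well-known origins. Generating Fourier modes by brackets is the saturation method of \cite{AS0,AS2}. Recursive commutators of near-identity elements appear in the Solovay--Kitaev algorithm \cite{DN} and, for analytic maps, in \cite{Gh}; for commutator formulas of high order see, e.g., \cite{CW}. The change of variables in the lower bound is a discrete version of the basic step of averaging theory \cite{Ne}.

The material is arranged in the following way.\\
In Section~\ref{sec:prel}, we state the assumptions and some elementary lemmas, whose proofs are in Appendix~\ref{app}.\\
In Section~\ref{sec:upper}, we construct the tracking controls.\\
In Section~\ref{sec:lower}, we prove the matching lower bound.\\
In Section~\ref{sec:wass}, we deal with polynomial costs and with tracking in the $W_2$-distance.

\renewcommand{\theequation}{\thesection.\arabic{equation}}

\section{Preliminaries and Notations}\label{sec:prel}

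Throughout, $n\geq1$, the accuracy $\e>0$ is small, and $L:=\log(1/\e)$. The letters $C,c$ denote positive constants that are independent of the accuracy and of the control. We write $\|f\|_D:=\sup_D|f|$, and we call $\|\psi-\Id\|_D$ the \emph{displacement} of a map $\psi$ on $D$. If $s=m+\alpha$ with $m$ an integer and $\alpha\in(0,1]$, then $\Lip^s:=C^{m,\alpha}$. The space $\Lip^s(\bar\Omega)$ consists of the restrictions of elements of $\Lip^s(\R^n)$.

\subsection{Preliminaries on displacement interpolation}
The following hypothesis is always in force.

\begin{assumption}\label{ass:T}
The set $\Omega\subset\R^n$ is open, bounded and convex, $\mu$ is absolutely continuous with support $\bar\Omega$, and the optimal map $T$ is bi-Lipschitz on $\bar\Omega$.
\end{assumption}

Since $T$ is the gradient of a convex function, it is then strongly monotone, and the maps $T_t$ are bi-Lipschitz uniformly in $t\in[0,1]$. Assumption~\ref{ass:T} holds in the setting of \cite[Proposition~2.2]{SF}.

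\begin{lemma}\label{lem:velocity}
If $T\in\Lip^s(\bar\Omega)$ with $s\geq1$, there are vector fields $(v_t)_{t\in[0,1]}$, bounded in $\Lip^s(\R^n)$ and supported in a common compact set, such that
\begin{equation}\label{eq:euler}
T_{t'}=\big(\Id+(t'-t)v_t\big)\circ T_t\quad\mbox{on }\bar\Omega,\qquad t,t'\in[0,1].
\end{equation}
\end{lemma}

\subsection{Preliminaries on controlled flows}
The fields $F_i$ are smooth and globally Lipschitz. The upper bounds use only the first of the next two hypotheses, and the lower bounds only the second. Both hold for \eqref{eq:gauss} and for the system in the numerical experiment of \cite{SF}.

\begin{assumption}\label{ass:gauss}
The fields \eqref{eq:gauss} are among $F_1,\ldots,F_k$.
\end{assumption}

\begin{assumption}\label{ass:analytic}
The fields $F_1,\ldots,F_k$ are real-analytic.
\end{assumption}

Given a control $u$ and an interval $I$, an \emph{increment over $I$} is a map $\Phi_u^{(t,t')}$ with $[t,t']\subset I$. Its \emph{length} is $\int_t^{t'}|u|\leq\|u\|_{L^2}$. An increment of length at most $MR$, with $M$ an integer, is the composition of $M$ consecutive increments of length at most $R$.

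A \emph{move} is a piecewise constant control, considered up to reparametrization of time. Its \emph{excursion} on $D\subset\R^n$ is $\sup_t\|\Phi_u^{(0,t)}-\Id\|_D$. Moves can be concatenated, and running a move backwards inverts its final map exactly. A move of length $R$ can be performed in time $h$ with $|u|\leq R/h$.

We write $e^X$ for the time-one flow of a field $X$, and $[X,Y]:=DY\,X-DX\,Y$. We shall often use the following consequence of Brouwer's theorem:
\begin{equation}\label{eq:brouwer}
\begin{gathered}
\mbox{if a continuous map has displacement at most $r$ on a closed ball of $\R^n$}\\
\mbox{of radius $r$, then it sends some point of the ball to the center.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:split}
Let $\psi_1,\ldots,\psi_N$ be maps defined on a convex subset $D$ of $\R^n$ or $\CC^n$.
\begin{itemize}
\item[(a)] Let $Z_i$ be fields with $\sum_i(\|Z_i\|_D+\Lip_D(Z_i))\leq S\leq1$, and assume that $|\psi_i-e^{Z_i}|\leq\omega$. If $D$ contains the closed ball of center $x$ and radius $S+N\omega$, then all the points $\psi_i\circ\cdots\circ\psi_1(x)$ lie in this ball, and
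\[
\Big|\psi_N\circ\cdots\circ\psi_1(x)-x-\sum_iZ_i(x)\Big|\leq S^2+2N\omega.
\]
\item[(b)] If $\phi_i$ is $(1+b/N)$-Lipschitz on $D$ and $\|\psi_i-\phi_i\|_D\leq\omega$, then the orbits of a point under $(\psi_i)$ and under $(\phi_i)$ differ by at most $e^bN\omega$, as long as they stay in $D$.
\end{itemize}
\end{lemma}

\subsection{Preliminaries on holomorphic maps and approximation}
For $D\subset\R^n$ we set $D^r:=\{z\in\CC^n:\mathrm{dist}(z,D)<r\}$. For $x\in\R^n$, we denote by $B(x,r)$ the complex ball and by $B_\R(x,r)$ the real one. A map of $\R^n$ \emph{extends to} a complex domain if it agrees, on the real points of that domain, with a holomorphic map. The Cauchy estimate reads $\|Df\|_{D^{r'}}\leq\|f\|_{D^r}/(r-r')$.

\begin{lemma}\label{lem:complex}
Let $f$ be holomorphic on $B(x,r)$, with $|f|\leq A$.
\begin{itemize}
\item[(a)] If $|f|\leq A'\leq A$ on $B_\R(x,r)$, then $|f|\leq A^{1/7}(A')^{6/7}$ on $B(x,\vartheta r)$, where $\vartheta\in(0,1)$ is an absolute constant.
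\item[(b)] For every integer $q\geq1$ and every $r'\leq r/4$,
\[
r'\|Df\|_{B(x,r')}\leq C_q\big(\|f-f(x)\|_{B_\R(x,r')}+A(r'/r)^q\big).
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:bernstein}
Let $P$ be a polynomial map of degree at most $d$, and let $b\in(0,1)$. If $|\mathrm{Re}\,z_i|\leq1-b$ for all $i$, then $|P(z)|\leq\exp(nd|\mathrm{Im}\,z|/\sqrt b)\,\|P\|_{[-1,1]^n}$.
\end{lemma}

We also use two classical facts \cite{Ni,Tr}. By Jackson's theorem, a periodic $f\in\Lip^s$ is within $CK^{-s}\|f\|_{\Lip^s}$ of a trigonometric polynomial with frequencies $|\xi|\leq K$. In the other direction, let $\Delta_y^q$ be the $q$-th difference with step $y$. If $f$ is continuous on an open cube and $|\Delta_y^qf|\leq C|y|^{s'}$ there for small $y$, with $q>s'$, then $f$ is locally in $\Lip^s$ for every $s<s'$.

\section{Construction of the tracking controls}\label{sec:upper}

In this section, Assumption~\ref{ass:gauss} holds. We fix $s\geq1$, $\alpha\in(\frac12,1)$ and $\gamma\in(0,1)$, and a closed cube $Q$ containing the $1$-neighborhood of every $T_t(\Omega)$. We set
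\[
\delta:=\e^{1+\gamma},\qquad r_j:=\alpha^j,
\]
and we let $J$ be the first integer with $r_J^s\leq\e/L$. For small $\e$ we have
\begin{equation}\label{eq:J}
J=\frac{L}{s\log(1/\alpha)}+O(\log L),\qquad\frac\delta{r_J}\leq\e^{\gamma/2}.
\end{equation}
A \emph{mode} of amplitude $|a|$ and frequency $|\xi|$ is a field $X(x)=a\cos(\xi\cdot x+\phi)$, with $a,\xi\in\R^n$ and $\phi\in\R$. If $|a|\leq\delta$ and $|\xi|\leq1/r$, then $|X|\leq4\delta$ on $Q^{2r}$.

\begin{defn}
The level $j$ is \emph{$(R,E,\omega)$-available} if, for every mode $X$ of amplitude at most $\delta$ and frequency at most $1/r_j$, there is a move such that:
\begin{itemize}
\item its length is at most $R$, and its excursion on $Q^{r_j}\cap\R^n$ is at most $E$;
\item its final map $\psi$ extends to $Q^{r_j}$, and $\|\psi-e^X\|_{Q^{r_j}}\leq\omega$.
\end{itemize}
\end{defn}

\subsection{Low frequencies}
For $a,c\in\R^n$, the time-one flow of $a\,g(\cdot-c)$ is the final map of a move of length $|a|+2|c|$: we translate by $-c$, follow $a\,g$, and translate back.

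\begin{lemma}\label{lem:base}
For every fixed $P\geq2$, the level $0$ is $(e^{o(L^2)},2\delta,\e^P)$-available.
\end{lemma}

\begin{proof}
Set $\varrho:=\e^{P+1}$. The maps $H:=X/g$ are entire, and they are bounded on each complex ball uniformly in the mode $X$. Hence their Taylor polynomials $H_d$ of degree $d$ have uniformly bounded coefficients, and $\|H-H_d\|_{Q^4}\leq C_bb^{-d}$ for \emph{every} $b>1$. We can therefore choose $d=o(L)$ such that $\|H-H_d\|_{Q^4}\leq\varrho$.

Let $y_i(z):=(\zeta/\varrho)(e^{\varrho z_i/\zeta}-1)$. On $Q^3$ we have $|y(z)-z|\leq C\varrho$, so that $Y:=g\cdot(H_d\circ y)$ satisfies $\|Y-X\|_{Q^3}\leq C\varrho$. Since $g(z)e^{c\cdot z/\zeta}=g(z-c)/g(c)$, expanding the powers of $y$ gives
\[
Y=\sum_{c\in\varrho\{0,\ldots,d\}^n}a_c\,g(\cdot-c),\qquad\sum_c|a_c|\leq(C/\varrho)^{d+1}=e^{o(L^2)}.
\]
Let $S=e^{o(L^2)}$, $S\geq1$, bound the sum of the uniform norms and Lipschitz constants of these terms on $Q^3$, and let $M:=\lceil S^2/\varrho\rceil$. We perform in succession the moves corresponding to the fields $a_c\,g(\cdot-c)/M$. By Lemma~\ref{lem:split}(a), the resulting map is within $C\varrho/M$ of $e^{X/M}$ on $Q^2$. By Lemma~\ref{lem:split}(b), its $m$-th iterate is within $C\varrho\leq\e^P$ of $e^{mX/M}$ on $Q^1$, for every $m\leq M$. The $M$ repetitions have total length $e^{o(L^2)}$ and excursion at most $\delta+C(d+1)\varrho\leq2\delta$.
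\end{proof}

\subsection{Raising the frequency}
We first write a mode in terms of modes of almost half its frequency.

\begin{lemma}\label{lem:modes}
Every mode $X=a\cos(\xi\cdot x+\phi)$ with $\xi\neq0$ equals $[A_1,A_2]+[A_3,A_4]$, where the $A_i$ are modes of frequency at most $\alpha|\xi|$, the amplitudes of $A_1,A_3$ are $1$, and those of $A_2,A_4$ are at most $C_\alpha|a|/|\xi|$.
\end{lemma}

\begin{proof}
Let $\mathbf e:=\xi/|\xi|$, $\theta_1:=\alpha\xi\cdot x+\phi$ and $\theta_2:=(1-\alpha)\xi\cdot x$. For $b\in\R^n$, a direct computation gives
\[
[\mathbf e\cos\theta_1,b\sin\theta_2]+[\mathbf e\sin\theta_1,b\cos\theta_2]=|\xi|\big((1-\alpha)b-\alpha(\mathbf e\cdot b)\mathbf e\big)\cos(\theta_1+\theta_2).
\]
The symmetric map $b\mapsto(1-\alpha)b-\alpha(\mathbf e\cdot b)\mathbf e$ has eigenvalues in $\{1-\alpha,1-2\alpha\}$, so it is invertible.
\end{proof}

Next we need a commutator formula of arbitrarily high order whose sensitivity to errors, relative to the bracket it produces, does not grow with the order. Given a word $W$ in four letters and their inverses, we denote by $W(\psi_1,\ldots,\psi_4)$ the corresponding composition, the leftmost letter acting first. Inverses of holomorphic maps close to the identity are defined on a slightly smaller domain by the contraction principle.

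\begin{lemma}\label{lem:word}
Let $\alpha':=(1+\alpha)/2$. There is $C_0=C_0(\alpha)$ with the following property. For every integer $p\geq2$ there are a word $W$, an integer $N\geq1$ and a constant $C_p$ such that, for $r>0$ and $\sigma\leq1/C_p$:
\begin{itemize}
\item[(a)] if $A_1,\ldots,A_4$ are holomorphic fields bounded by $\sigma r$ on $Q^{2r}$, then
\[
\big\|W(e^{A_1},\ldots,e^{A_4})-e^{N([A_1,A_2]+[A_3,A_4])}\big\|_{Q^r}\leq C_p\,r\sigma^{p+1};
\]
\item[(b)] if $\psi_i,\tilde\psi_i$ are holomorphic with displacement at most $\sigma r$ on $Q^r$, then
\[
\|W(\psi)-W(\tilde\psi)\|_{Q^{\alpha'r}}\leq C_0N\sigma\max_i\|\psi_i-\tilde\psi_i\|_{Q^r}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We first find $W$ and $N$ such that, as formal series in noncommuting variables,
\begin{equation}\label{eq:formal}
\log W(e^{A_1},\ldots,e^{A_4})=N([A_1,A_2]+[A_3,A_4])+(\mbox{terms of degree}>p).
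\end{equation}
This is a standard argument on nilpotent groups. For $p=2$, take a product of two group commutators. If \eqref{eq:formal} holds for $p$, then by the Baker--Campbell--Hausdorff formula the term of degree $p+1$ is a rational combination of iterated brackets. After replacing $W$ by a power, which multiplies $N$ by an integer, the combination has integer coefficients. We cancel it by appending powers of the corresponding iterated group commutators.

To prove (a), replace $A_i$ by $\lambda A_i$. For complex $|\lambda|<c_p/\sigma$, both maps are holomorphic in $\lambda$ and have displacement at most $r$ on $Q^r$. The Taylor series of $f\circ e^{\lambda A}$ in $\lambda$ is $\exp(\lambda A)f$, with $A$ acting as a derivation. Hence, by \eqref{eq:formal}, the two maps agree up to order $p$ at $\lambda=0$, and the Schwarz lemma gives (a).

To prove (b), let $w=(w_1,\ldots,w_4)$ be holomorphic on $Q^r$, with norm $\|w\|:=\max_i\|w_i\|_{Q^r}$. For $\|w\|<c_pr$, the map $W(\Id+w)-\Id$ is bounded by $r$ on $Q^{\alpha'r}$ and depends holomorphically on $w$. Up to order two in $\lambda$, the map $\Id+\lambda w_i$ is the flow of $\lambda w_i-\frac12\lambda^2Dw_i\,w_i$. Since \eqref{eq:formal} has no linear term, the Schwarz lemma yields
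\[
W(\Id+w)-\Id=N([w_1,w_2]+[w_3,w_4])+\mathcal R(w),\qquad\|\mathcal R(w)\|_{Q^{\alpha'r}}\leq C_p\|w\|^3/r^2.
\]
On the ball $\|w\|\leq\sigma r$, the quadratic part is $C(\alpha)N\sigma$-Lipschitz, by the Cauchy estimate in $z$. The remainder is $C_p\sigma^2$-Lipschitz, by the Cauchy estimate on complex lines in the variable $w$. As $C_p\sigma\leq1$, we obtain (b).
\end{proof}

\begin{proposition}\label{prop:step}
There is $C_1=C_1(\alpha)\geq1$ such that the following holds for every fixed $p\geq2$ and small $\e$. If $j<J$ and the level $j$ is $(R,E,\omega)$-available with $\omega\leq\delta$, then the level $j+1$ is $(R',E',\omega')$-available, where
\[
R'=C_p\frac{r_j}\delta R,\qquad E'=E+C_p\delta,\qquad\omega'=C_1\omega+C_p\,r_j(\delta/r_j)^p.
\]
\end{proposition}

\begin{proof}
Set $r:=r_j$ and $\sigma:=5\delta/r$, which is small by \eqref{eq:J}. It suffices to consider a mode $X$ with amplitude at most $\delta$ and frequency in $(1/r,1/(\alpha r)]$. Take $W,N$ from Lemma~\ref{lem:word}, and set $M:=\lceil C_\alpha r/(N\delta)\rceil$, so that $MN\sigma\leq10C_\alpha$. In Lemma~\ref{lem:modes}, multiply $A_1,A_3$ by $\delta$ and $A_2,A_4$ by $1/(MN\delta)$. We obtain
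\[
X/M=N([A_1,A_2]+[A_3,A_4]),
\]
with modes of amplitude at most $\delta$ and frequency at most $1/r$. Let $\psi_i$ be the final maps of the corresponding moves of level $j$. Their displacement on $Q^r$ is at most $4\delta+\omega\leq\sigma r$. Lemma~\ref{lem:word} gives
\[
M\|W(\psi)-e^{X/M}\|_{Q^{\alpha'r}}\leq10C_\alpha\big(C_0\omega+C_p\,r\sigma^p\big).
\]
Since $|DX|\leq8\delta/r$ on $Q^r$, the map $e^{X/M}$ is $(1+1/M)$-Lipschitz on $Q^{\alpha'r}$. Lemma~\ref{lem:split}(b) then gives $\|W(\psi)^m-e^{mX/M}\|_{Q^{\alpha r}}\leq\omega'$ for every $m\leq M$. Here the orbits do not leave $Q^{\alpha'r}$, because they move by at most $4\delta+\omega'\leq C_p\delta\ll r$.

The map $W(\psi)^M$ is the final map of a concatenation of at most $C_pM$ moves of level $j$, some of which run backwards. This gives the bound $R'$. At the junctions between these moves, a real point is within $C_p\delta$ of its initial position. During a forward move it is displaced by at most $E$. During a backward move it retraces the trajectory of its preimage under $\psi_i$, which lies within $5\delta$ of it by \eqref{eq:brouwer}, so it is displaced by at most $E+5\delta$. This gives the bound $E'$.
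\end{proof}

\subsection{The upper bound}
We can now assemble the control.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:T} and~\ref{ass:gauss} hold. If $T\in\Lip^s(\bar\Omega)$ with $s\geq1$, then $\rate(T)\leq\Theta(s)$.
\end{theorem}

\begin{proof}
We start from Lemma~\ref{lem:base} and apply Proposition~\ref{prop:step} repeatedly. By \eqref{eq:J}, the errors at all levels are at most $C_1^J(\e^P+C_pJ\e^{p\gamma/2})$. Now $C_1^J\leq\e^{-C}$, with $C$ independent of $P$ and $p$. We can thus fix $P$ and $p$ so that all the errors are at most $\omega:=\e^{6n+8}\leq\delta$. The level $J$ is then $(R_J,CL\delta,\omega)$-available, with
\begin{equation}\label{eq:RJ}
\log R_J\leq\sum_{j<J}\log\frac{r_j}\delta+o(L^2)=\frac{L^2}{\log(1/\alpha)}\Big(\frac{1+\gamma}s-\frac1{2s^2}\Big)+o(L^2).
\end{equation}

We periodize the fields $v_t$ of Lemma~\ref{lem:velocity}, with a period so large that they are unchanged on $Q$. By Jackson's theorem, $v_t$ is within $Cr_J^s\leq C\e/L$ of a sum of modes $X_{t,i}$ of frequency at most $1/r_J\leq\e^{-2}$. There are at most $C\e^{-2n}$ of them, and their amplitudes are bounded.

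Let $h:=1/\lceil\e^{-4n-6}\rceil$. On each interval $[t,t+h]$ with $t\in h\mathbb Z$, we perform in succession the moves of level $J$ corresponding to the modes $hX_{t,i}$, whose amplitudes are smaller than $\delta$. We apply Lemma~\ref{lem:split}(a) with $S=Ch\e^{-2n-2}$. At the points of $Q$ at distance at least $\frac12$ from $\partial Q$, we obtain
\[
|\Phi_u^{(t,t+h)}-\Id-hv_t|\leq Ch\e/L.
\]
By \eqref{eq:euler} and Lemma~\ref{lem:split}(b), it follows that $\|\Phi_u^{(0,t)}-T_t\|_\Omega\leq C\e/L$ for $t\in h\mathbb Z\cap[0,1]$. Between two such times, the flow and $T_t$ move by at most $CL\delta=o(\e)$. Hence $u$ is admissible in \eqref{eq:cost}, and it can be parametrized so that $\|u\|_{L^\infty}\leq C\e^{-2n}R_J/h$. We conclude from \eqref{eq:RJ}, letting $\gamma\to0$ and $\alpha\to\frac12$.
\end{proof}

For comparison, we record that the end-point alone is much cheaper. We make no attempt to optimize the exponent.

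\begin{proposition}\label{prop:endpoint}
Under Assumptions~\ref{ass:T} and~\ref{ass:gauss}, there is $p>0$ such that, for small $\e$, some control with $\|u\|_{L^2}\leq\e^{-p}$ satisfies $\|\Phi_u^{(0,1)}-T\|_\Omega\leq\e$.
\end{proposition}

\begin{proof}
Let $\lambda:=\e^{-2}$ and $h:=1/N$, with an integer $N\geq\lambda$. By \eqref{eq:euler}, $T$ is the composition of three groups of $N$ steps $\Id+hY$. The first group consists of dilations of ratio $\lambda^h$, the second has $Y=\lambda v_t(\cdot/\lambda)$ with $t=0,h,\ldots,1-h$, and the third consists of dilations of ratio $\lambda^{-h}$. The orbits of $\Omega$ stay in a ball of radius $C\lambda$ centered at the origin. Let $D$ be the ball of twice that radius.

Let $G:=g/\int g$. For the dilations we have $G*Y=Y$. In the second group $|G*Y-Y|\leq C$, since those fields are equi-Lipschitz. In all cases $|Y(0)|+\Lip(Y)\leq C\lambda$. We truncate the convolution integral to $2D$ and replace it by a Riemann sum. This approximates $G*Y$ on $D$, within $1/\lambda$, by a sum $\sum_ca_c\,g(\cdot-c)$ in which the number of terms, $|a_c|$ and $|c|$ are at most $\lambda^C$, independently of $N$.

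Let $N$ be of the order of a sufficiently large power of $\lambda$. By Lemma~\ref{lem:split}(a), moves of length at most $\lambda^C$ reproduce each dilation with error $2h/\lambda$, and each step of the second group with error $Ch$. The remaining exact steps multiply these errors by at most $C$ and $C/\lambda$, respectively. At the intermediate stages the accumulated error is $O(1)$, so the orbits stay well inside $D$. The final error is at most $C/\lambda\leq\e$, and the total length is polynomial in $\lambda$.
\end{proof}

\section{Confined flows and the sharp lower bound}\label{sec:lower}

In this section, Assumption~\ref{ass:analytic} holds. We fix $x_0\in\R^n$ and we write $Q(b):=x_0+[-b,b]^n$.

\subsection{Analyticity of confined flows}
To follow the growth of the frequencies, we introduce an auxiliary complex parameter.

\begin{defn}
A holomorphic map $w:\{|\lambda|<\Lambda\}\times Q(b)^r\to\CC^n$ is \emph{$d$-graded} if $w(\lambda,z)=\sum_{i\geq1}\lambda^iw^{(i)}(z)$, where each $w^{(i)}$ is a polynomial of degree at most $id$.
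\end{defn}

Sums and locally uniform limits of $d$-graded maps are $d$-graded. If $w$ and $\tilde w$ are $d$-graded, then so is $w(\lambda,z+\tilde w(\lambda,z))$, whenever it is defined. Indeed, by Taylor's formula, its coefficient of $\lambda^i$ is a linear combination of terms $D^qw^{(i_0)}[\tilde w^{(i_1)},\ldots,\tilde w^{(i_q)}]$ with $i_0+\cdots+i_q=i$.

\begin{proposition}\label{prop:confined}
Let $s>1$, and let $a>0$ be sufficiently small. There is $C>0$ such that the following holds for small $\delta>0$, with $\ell:=\log(1/\delta)$. Assume that all the increments over an interval $I$ have displacement at most $\delta$ on $Q(2a)$, and that
\begin{equation}\label{eq:length}
\int_I|u|\,dt\leq\exp\big(\Theta(s)\ell^2-C\ell\log\ell\big).
\end{equation}
Then they all extend to $Q(a)^r$, with $r=\delta^{1/s}\ell^{-2}$, and have displacement at most $5\delta$ there.
\end{proposition}

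\begin{proof}
Let $J:=\lfloor\ell/(s\log2)\rfloor$, and for $0\leq j\leq J$ set
\[
r_j:=2^{-j}\ell^{-2},\qquad d_j:=2^j\lceil\ell\rceil,\qquad\Lambda_j:=\frac{r_j}{200\delta},\qquad Q_j:=Q\big((2-j/J)a\big).
\]
Since $s>1$, all the $\Lambda_j$ are large. Let $M_j:=\lfloor\Lambda_j/13\rfloor$, $R_0:=c\delta$ and $R_{j+1}:=M_jR_j$. The gap between consecutive cubes is $a/J\gg r_0$, and $d_jr_j\sqrt J=O(\ell^{-1/2})$. Hence Lemma~\ref{lem:bernstein} gives
\begin{equation}\label{eq:BW}
\|P\|_{Q_{j+1}^{r_j}}\leq2\|P\|_{Q_j}\qquad\mbox{whenever }\deg P\leq d_j.
\end{equation}
We prove by induction the following statement.

\smallskip\noindent
$(H_j)$ \emph{Every increment over $I$ of length at most $R_j$ coincides on $Q_j^{r_j}\cap\R^n$ with $\Id+w(1,\cdot)$, where $w$ is $d_j$-graded on $\{|\lambda|<\Lambda_j\}\times Q_j^{r_j}$ and $|w|\leq5\delta|\lambda|$.}
\smallskip

This suffices, because $r_J\geq\delta^{1/s}\ell^{-2}$ and
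\[
\log R_J=\sum_{j<J}(\ell-j\log2)+O(\ell\log\ell)=\Theta(s)\ell^2+O(\ell\log\ell).
\]

\noindent{\bf Step 1.} We prove $(H_0)$. We take $a$ so small that the homogeneous term of degree $q$ in the Taylor series of $F$ at $x_0$ is bounded by $Ce^{-q}$ on $Q(2a)^a$. Let $F^{(1)}$ collect the terms of degree at most $d_0$, and let $F^{(i)}$, for $i\geq2$, collect those of degree in $((i-1)d_0,id_0]$. Then $|F^{(i)}|\leq C\delta^{i-1}$. Thus $F^\lambda:=\sum_i\lambda^iF^{(i)}$ is $d_0$-graded, $F^1=F$, and $|F^\lambda|\leq C|\lambda|$ for $|\lambda|<\Lambda_0$.

We solve $\dot z=F^\lambda(z)u$ on the time interval of the increment, starting from $Q_0^{r_0}$. If the constant $c$ in $R_0$ is small, the solution moves by at most $5\delta|\lambda|\leq r_0/40$. The difference between its final and initial points is $d_0$-graded, since this is true for the Picard iterates.

\smallskip\noindent{\bf Step 2.} Assume $(H_j)$ with $j<J$, and drop the index $j$ from $r,d,\Lambda,M$. An increment of length at most $R_{j+1}$ can be written as $\Psi_M$, where $\Psi_m:=\psi_m\circ\cdots\circ\psi_1$ and the $\psi_m=\Id+w_m(1,\cdot)$ are consecutive increments as in $(H_j)$. Consider the sums of the leading coefficients,
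\[
U_m:=w_1^{(1)}+\cdots+w_m^{(1)},\qquad U_0:=0,
\]
which are polynomials of degree at most $d$. We show that the confinement keeps them small.

The Schwarz lemma, applied to $w_m/\lambda-w_m^{(1)}$, gives $|w_m(1,\cdot)-w_m^{(1)}|\leq10\delta/\Lambda$. Moreover, $w_m(1,\cdot)$ has Lipschitz constant at most $10\delta/r\leq1/\Lambda$ on $Q_j^{r/2}$. For $x\in Q_j$ we have $|\Psi_m(x)-x|\leq\delta$ by hypothesis, and
\[
\Psi_m(x)-x=\sum_{l\leq m}w_l\big(1,\Psi_{l-1}(x)\big).
\]
Hence $|U_m(x)|\leq\delta+11M\delta/\Lambda\leq2\delta$. By \eqref{eq:BW},
\begin{equation}\label{eq:U}
\|U_m\|_{Q_{j+1}^r}\leq4\delta,\qquad m=0,\ldots,M.
\end{equation}

\noindent{\bf Step 3.} We remove the leading coefficients by a change of variables. For $|\lambda|<\Lambda$ and $z\in Q_{j+1}^{3r/4}$, we define $\theta_m(\lambda,z)$ as the solution of
\begin{equation}\label{eq:theta}
\theta=\lambda U_{m-1}(z)+w_m\big(\lambda,z+\lambda U_{m-1}(z)\big)-\lambda U_m(z+\theta).
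\end{equation}
Recall that $\delta\Lambda=r/200$. By \eqref{eq:U}, the right-hand side maps the ball $|\theta|\leq13\delta\Lambda<r/8$ into itself, with Lipschitz constant at most $32/200$. The iterates starting from $0$ are $d$-graded, and so is their limit $\theta_m$. Its coefficient of $\lambda$ is $U_{m-1}+w_m^{(1)}-U_m=0$. The Schwarz lemma then gives
\[
|\theta_m/\lambda|\leq13\delta|\lambda|/\Lambda\leq\delta|\lambda|/M.
\]
Furthermore, $\theta_m/\lambda$ is $2d$-graded: it vanishes at $\lambda=0$, and for $i\geq1$ its coefficient of $\lambda^i$ has degree at most $(i+1)d\leq2id$.

\smallskip\noindent{\bf Step 4.} For $z\in Q_{j+1}^{r/2}$ and $|\lambda|<\Lambda$, set
\[
Z_0:=z,\qquad Z_m:=Z_{m-1}+\theta_m(\lambda,Z_{m-1})/\lambda.
\]
Then $|Z_m-z|\leq\delta|\lambda|\leq r/200$ for $m\leq M$, so the recursion is well defined. The map
\[
w(\lambda,z):=Z_M-z+\lambda U_M(Z_M)
\]
is $2d$-graded, and $|w|\leq5\delta|\lambda|$ by \eqref{eq:U}. At $\lambda=1$, equation \eqref{eq:theta} says that
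\[
(\Id+U_m)(Z_m)=\big(\Id+w_m(1,\cdot)\big)\big((\Id+U_{m-1})(Z_{m-1})\big).
\]
For real $z$, induction on $m$ gives $\Psi_m(z)=(\Id+U_m)(Z_m)$. In particular $\Psi_M(z)=z+w(1,z)$, which proves $(H_{j+1})$.
\end{proof}

\subsection{From the cost to the regularity of the transport map}
A flow that follows $T_t$ is confined on short time intervals. More precisely, let $x_0\in\Omega$ and $Q(3a)\subset\Omega$. Let $v_t$ be given by Lemma~\ref{lem:velocity} with $s=1$, and let $\tau\in(0,\frac12]$ satisfy $\tau\sup_t\|v_t\|_{\R^n}\leq a/2$. If $u$ is admissible in \eqref{eq:cost} and $\e\leq a/2$, then
\begin{equation}\label{eq:increments}
\big\|\Phi_u^{(t,t')}-\Id-(t'-t)v_t\big\|_{Q(2a)}\leq C\e,\qquad0\leq t\leq t'\leq\tau.
\end{equation}
Indeed, by \eqref{eq:brouwer}, every $x\in Q(2a)$ equals $\Phi_u^{(0,t)}(y)$ for some $y\in\Omega$. The points $x$ and $\Phi_u^{(t,t')}(x)$ are then within $\e$ of $T_t(y)$ and $T_{t'}(y)$, respectively, and \eqref{eq:increments} follows from \eqref{eq:euler}.

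\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{ass:T} and~\ref{ass:analytic} hold, and let $s>1$. If $\rate(T)<\Theta(s)$, then $T\in\Lip^s_{\mathrm{loc}}(\Omega)$.
\end{theorem}

\begin{proof}
Choose $s<s_1<s_2<s_3$ with $\rate(T)<\Theta(s_3)$, and set
\[
\kappa:=1-\frac1{s_2},\qquad N:=\lceil1/\kappa\rceil+1,\qquad\gamma:=\frac1{N+1}\Big(\frac1{s_2}-\frac1{s_3}\Big).
\]
Fix $x_0\in\Omega$ and a small $a\leq\frac12$, and decrease $\tau$ so that $\tau\sup_t\|v_t\|_{\R^n}\leq a/(4N)$. For every small $\e$ there is an admissible control with $\|u\|_{L^2}\leq\exp((\Theta(s_3)-c)L^2)$. By \eqref{eq:increments}, its increments over $[0,\tau]$ move the points of $Q(2a)$ by at most $a/(2N)$.

We say that $\mathsf P(h,r,b)$ holds if every increment over $[0,\tau]$ of \emph{duration} at most $h$ extends to $Q(b)^r$ with displacement at most $1$. We apply Proposition~\ref{prop:confined} with the exponent $s_3$ and $\delta=C\e$ to the intervals of duration $\e$. This gives $\mathsf P(\e,c\e^{1/s_3}L^{-2},a)$. We now pass to the duration $\tau$ in $N$ steps.

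Assume $\mathsf P(h,r,b)$ with $h\leq1$, and suppose that $r':=\e^\gamma r\geq\e^{1/s_2}$. Let $\Id+w$ be an increment of duration at most $h$, and let $x\in Q(b)$. By \eqref{eq:increments}, we have $|w-w(x)|\leq C(hr'+\e)$ on $B_\R(x,r')$. Lemma~\ref{lem:complex}(b), with $q\geq1/\gamma$, yields
\[
\|Dw\|_{Q(b)^{r'}}\leq C(h+\e/r')\leq C(h+\e^\kappa).
\]
Let $M:=\lceil(h+\e^\kappa)^{-1}\rceil$, so that $(1+C(h+\e^\kappa))^M\leq C'$, and consider $M$ consecutive increments of this kind. A real orbit starting in $Q(b-a/(2N))$ stays in $Q(b)$. A complex orbit starting within $r'/C'$ of it stays within $r'$ of it. We obtain
\[
\mathsf P\big(\min\{1,Mh\},\ r'/C',\ b-a/(2N)\big),\qquad\mbox{where }Mh\geq\tfrac12\min\{1,h\e^{-\kappa}\}.
\]
By the choice of $\gamma$, this step can be performed $N$ times with all the radii above $\e^{1/s_2}$. Since $N\kappa>1$, we arrive at $\mathsf P(\frac12,\e^{1/s_2},a/2)$.

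In particular, $T_\tau$ is within $\e$ of a map that is holomorphic and bounded on $Q(a/2)^{r}$, with $r=\e^{1/s_2}$. For $q\geq2$ and small $y\in\R^n$, the Cauchy estimates give
\[
\tau\|\Delta_y^qT\|_{Q(a/4)}\leq2^q\e+C_q\big(|y|\e^{-1/s_2}\big)^q.
\]
We fix $q$ with $q(1/s_1-1/s_2)\geq1$, so that $q>s_1$, and we choose $\e=|y|^{s_1}$. Then $\|\Delta_y^qT\|_{Q(a/4)}\leq C|y|^{s_1}$, and therefore $T$ is of class $\Lip^s$ near $x_0$.
\end{proof}

Since $\Theta$ is continuous, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the result announced in the Introduction.

\begin{corollary}\label{cor:exact}
Let Assumptions~\ref{ass:T}--\ref{ass:analytic} hold, and let $s\geq1$. If $T\in\Lip^s(\bar\Omega)$ and $T\notin\Lip^{s'}_{\mathrm{loc}}(\Omega)$ for every $s'>s$, then
\[
\limsup_{\e\to0}\frac{\log\cost(\e)}{\log^2(1/\e)}=\frac{2s-1}{2s^2\log2}.
\]
\end{corollary}

\begin{remark}
The exponent can be read from the data. Let $\mu,\nu$ have positive densities $\rho_\mu,\rho_\nu$ on the closures of smooth, bounded, uniformly convex domains. Assume that $\rho_\mu$ is smooth, and that $\rho_\nu$ belongs to $\Lip^{s-1}$ for a non-integer $s>1$, but to no space $\Lip^{s'-1}_{\mathrm{loc}}$ with $s'>s$. By Caffarelli's regularity theory \cite[Theorem~3.3]{DPF}, $T$ is a diffeomorphism of class $\Lip^s$ up to the boundary. It is no more regular in the interior, because $\rho_\nu=(\rho_\mu/\det DT)\circ T^{-1}$. Hence Corollary~\ref{cor:exact} applies.
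\end{remark}

\begin{remark}
The lower bound involves only $\|u\|_{L^1}$, and the upper bound was proved for $\|u\|_{L^\infty}$. Corollary~\ref{cor:exact} is therefore valid for every $L^p$-norm of the control.
\end{remark}

\section{Polynomial costs and tracking in the Wasserstein distance}\label{sec:wass}

We keep Assumption~\ref{ass:analytic}. Both results of this section rest on a cruder version of Proposition~\ref{prop:confined}, in which confinement is required only of those increments that are already known to be holomorphic and small.

\begin{lemma}\label{lem:soft}
Let $x_0\in\R^n$, let $\bar r>0$ be sufficiently small, and set $r_j:=\bar r(\vartheta/4)^j$, with $\vartheta$ as in Lemma~\ref{lem:complex}. Let $\e$ be small and let $J$ satisfy $r_J\geq\e^{1/4}$. Assume that $\int_I|u|\leq\e^{1-J/5}$, and that
\begin{itemize}
\item[(R)] for every $r\in[r_J,\bar r]$, each increment over $I$ that extends to $B(x_0,r)$ with displacement at most $\e^{1/2}$ has displacement at most $\e^{7/8}$ on $B_\R(x_0,r/2)$.
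\end{itemize}
Then every increment over $I$ extends to $B(x_0,r_J)$ with displacement at most $\e^{3/4}$.
\end{lemma}

\begin{proof}
Let $M:=\lfloor\e^{-1/4}\rfloor\geq\e^{-1/5}$. We show that, for $j\leq J$, the increments of length at most $\e M^j$ extend to $B(x_0,r_j)$ with displacement at most $\e^{3/4}$. This holds for $j=0$ if $F$ is holomorphic and bounded on $B(x_0,2\bar r)$.

If it holds for $j<J$, a composition of $M$ consecutive such increments extends to $B(x_0,r_j/2)$ with displacement at most $M\e^{3/4}\leq\e^{1/2}$. By (R), its displacement on $B_\R(x_0,r_j/4)$ is at most $\e^{7/8}$. By Lemma~\ref{lem:complex}(a) with $A=1$, its displacement on $B(x_0,r_{j+1})$ is at most $\e^{3/4}$.
\end{proof}

\subsection{Smooth optimal transport maps}
In the setting of \cite{SF} the map $T$ is smooth, and Theorem~\ref{thm:upper} gives $\cost(\e)\leq e^{o(L^2)}$. Smoothness is still not enough for a polynomial bound.

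\begin{theorem}\label{thm:analytic}
Let Assumptions~\ref{ass:T} and~\ref{ass:analytic} hold. If $\cost(\e)\leq\e^{-p}$ for some $p>0$ and all small $\e$, then $T$ is real-analytic in $\Omega$.
\end{theorem}

\begin{proof}
Fix $x_0\in\Omega$ and an integer $J\geq5(p+2)$. Let $h:=\e^{9/10}$, and let $u$ be admissible in \eqref{eq:cost} with $\|u\|_{L^2}\leq\e^{-p-1}$. By \eqref{eq:increments}, condition (R) holds on $I=[0,h]$. By Lemma~\ref{lem:soft}, the map $f_\e:=(\Phi_u^{(0,h)}-\Id)/h$ extends to the \emph{fixed} ball $B(x_0,r_J)$, where $|f_\e|\leq\e^{-3/20}$. On the real points of this ball, $|f_\e-(T-\Id)|\leq\e^{1/10}$.

Lemma~\ref{lem:complex}(a) gives $|f_\e-f_{\e/2}|\leq C\e^{9/140}$ on $B(x_0,\vartheta r_J)$. Hence the maps $f_{2^{-m}}$ converge uniformly there to a holomorphic extension of $T-\Id$.
\end{proof}

\subsection{Following the curve of measures}
The constraint in \eqref{eq:costW} allows the particles to be rearranged, so it does not directly confine the flow. We recover the confinement from the fine structure of the density, which a small holomorphic displacement cannot preserve.

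\begin{theorem}\label{thm:wass}
For every integer $m\geq3$ there are $c>0$ and measures $\mu,\nu$ satisfying Assumption~\ref{ass:T}, with positive densities of class $C^{m-2}$ on closed boxes, such that for every system satisfying Assumption~\ref{ass:analytic} we have
\[
\cost_W(\e)\geq\exp\big(c\log^2(1/\e)\big)\qquad\mbox{for all small }\e.
\]
If Assumption~\ref{ass:gauss} holds as well, then $\cost_W(\e)\leq\exp(C\log^2(1/\e))$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, let $\Omega:=(-1,1)^n$ and $\varphi(y):=\sum_{l\geq1}4^{-ml}\cos(4^ly)$, and define
\[
\rho(x):=c_0\Big(n+\sum_{j=1}^n\varphi(x_j)\Big),\qquad v(x):=\varphi(2x_1)e_1,\qquad T:=\Id+v.
\]
Here $c_0$ makes $\mu:=\rho\,dx$ a probability measure on $\Omega$. Since $|2\varphi'|<1$, the map $T$ is the gradient of a strongly convex function. It is thus the optimal map from $\mu$ to $\nu:=T_\#\mu$, and the measures have the stated properties.

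Let $u$ be admissible in \eqref{eq:costW}, and set $\mu_t:=\Phi^{(0,t)}_{u\,\#}\mu$, $h:=\e^{9/10}$ and $I:=[0,h]$. Then $W_2(\mu_t,\mu)\leq Ch$ for $t\in I$. Let $K$ be a power of $4$ with
\[
\e^{-\gamma}\leq K<4\e^{-\gamma},\qquad\gamma:=\frac1{50(m+n+1)}.
\]
In Lemma~\ref{lem:soft} we take $x_0=0$ and $\bar r\leq\frac12$, and we let $J$ be the largest integer with $r_J\geq K^{-1/4}$. Then $J\geq c'L$ for small $\e$, with $c'=c'(m,n)>0$. It is therefore enough to prove that $\|u\|_{L^2}>\e^{1-J/5}$.

\smallskip\noindent{\bf Step 1.} We introduce the test functions. Let $\chi\in C_c^\infty(B_\R(0,1))$ be even, with $\chi\geq0$, $\int\chi=1$ and Fourier transform $\hat\chi\geq0$. Set $\chi_K(x):=K^{n/2}\chi(K^{1/2}x)$. For $r\in[r_J,\bar r]$, $|y|\leq2r/3$ and $|\xi|\leq2K$, the function
\[
f(x):=\chi_K(x-y)e^{-\mathrm i\xi\cdot x}
\]
is supported in $B_\R(0,3r/4)$, and $\|f\|_{C^2}\leq CK^{n+2}$.

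Let $\Psi=\Id+w$ be an increment over $I$ that extends to $B(0,r)$ with $|w|\leq\e^{1/2}$. By \eqref{eq:brouwer} and the injectivity of $\Psi$, the function $f\circ\Psi$ is supported in $B_\R(0,4r/5)$, where $|Dw|\leq1$. Hence $\Lip(f\circ\Psi)\leq CK^{n+2}$, and Taylor's formula gives
\begin{equation}\label{eq:linearize}
\int(f\circ\Psi-f)\,d\mu=\int\nabla f\cdot w\,\rho\,dx+O(\e K^{n+2}).
\end{equation}
By the Cauchy estimates, the derivatives of order $q$ of $e^{\mathrm i\xi\cdot x}\nabla f\cdot w$ have $L^1$-norm at most $C_qK^{1+q/2}$. Integrating by parts $q$ times, with $q$ large and fixed, we get
\begin{equation}\label{eq:nonres}
\Big|\int\nabla f\cdot w\,e^{\mathrm i\xi'\cdot x}\,dx\Big|\leq C_qK^{1-q/2}\leq\e\qquad\mbox{if }|\xi'-\xi|\geq K/2.
\end{equation}

\noindent{\bf Step 2.} We verify (R). If $\Psi=\Phi_u^{(t,t')}$, then $\Psi_\#\mu_t=\mu_{t'}$, and both $\mu_t$ and $\mu_{t'}$ are within $Ch$ of $\mu$. So the left-hand side of \eqref{eq:linearize} is $O(hK^{n+2})$.

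Take $\xi=Ke_j$. In the absolutely convergent Fourier expansion of $\rho$, this frequency has coefficient $c_0K^{-m}/2$, and all the other frequencies are at distance at least $K/2$ from it. By \eqref{eq:linearize} and \eqref{eq:nonres},
\[
K^{-m}\Big|\int\big(\nabla\chi_K-\mathrm iK\chi_Ke_j\big)(x-y)\cdot w(x)\,dx\Big|\leq ChK^{n+2}.
\]
We take the imaginary part for each $j$. Writing $Sw:=\chi_K*w$, we find that
\[
|Sw|\leq ChK^{m+n+1}\leq C\e^{22/25}\qquad\mbox{on }B_\R(0,2r/3).
\]
Now $w=\sum_{l<q}(1-S)^lSw+(1-S)^qw$. On $B_\R(0,r/2)$, the last term is at most $C_q(K^{-1/2}/r)^q\leq C_qK^{-q/4}\leq\e$, for $q$ large and fixed. Hence $|w|\leq C\e^{22/25}\leq\e^{7/8}$ there, which is (R).

\smallskip\noindent{\bf Step 3.} Suppose that $\|u\|_{L^2}\leq\e^{1-J/5}$. By Lemma~\ref{lem:soft}, Step~1 applies to $\Psi=\Phi_u^{(0,h)}$ with $r=r_J$. We now take $y=0$ and $\xi=2Ke_1$. All the frequencies of $\rho$ are at distance at least $K$ from $\xi$. Therefore \eqref{eq:linearize} and \eqref{eq:nonres} give $\int f\,d(\mu_h-\mu)=O(\e K^{n+2})$. Since $W_2(\mu_h,T_{h\,\#}\mu)\leq\e$ and $h^2\leq\e$, expanding $f\circ T_h$ yields
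\begin{equation}\label{eq:final}
h\Big|\int\partial_1f\;\rho v_1\,dx\Big|\leq C\e K^{n+2}.
\end{equation}
On the other hand, $\rho v_1=\sum_{\xi'}b_{\xi'}e^{\mathrm i\xi'\cdot x}$, with $b_{\xi'}\geq0$, $\sum b_{\xi'}|\xi'|<\infty$ and $b_\xi\geq c_0K^{-m}/2$. Thus
\[
\mathrm i\int\partial_1f\;\rho v_1\,dx=\sum_{\xi'}b_{\xi'}\,\xi_1'\,\hat\chi\big(K^{-1/2}(\xi-\xi')\big).
\]
The terms with $\xi_1'<0$ add up to $O(\e)$, by the rapid decay of $\hat\chi$. The others are non-negative, and the one with $\xi'=\xi$ is at least $c_0K^{1-m}$. So \eqref{eq:final} implies $\e^{9/10}\leq C\e K^{m+n+1}\leq C\e^{49/50}$, which is false for small $\e$.
\end{proof}

\begin{remark}
Consider, for these measures and under Assumptions~\ref{ass:gauss} and~\ref{ass:analytic}, the limiting functional of \cite{SF},
\[
\int|\Phi_u^{(0,1)}-T|^2\,d\mu+\frac\beta2\|u\|_{L^2}^2.
\]
By Proposition~\ref{prop:endpoint}, its minimizers approximate $T$ in $L^2_\mu$ within a positive power of $\beta$. By Theorem~\ref{thm:wass}, for small $\beta$ every control with $\|u\|_{L^2}^2\leq C/\beta$ satisfies
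\[
\sup_tW_2\big(\Phi^{(0,t)}_{u\,\#}\mu,\eta_t\big)\geq\exp\big(-C'\sqrt{\log(1/\beta)}\big).
\]
Comparison with $u=0$ shows that the minimizers obey this bound on the norm, and that they still do if a fixed non-negative running cost is added. No such term can make them follow the geodesic at a rate polynomial in $\beta$.
\end{remark}

\section*{Conclusions}
We have found that, for analytic linear-control neural ODEs, following an optimal transport is superpolynomially more expensive than reaching its end-point, unless the optimal map is analytic. For maps of finite regularity, Corollary~\ref{cor:exact} identifies the exact constant in the quasi-polynomial growth of the cost. For the weaker requirement on the curve of measures, Theorem~\ref{thm:wass} gives the worst-case order of $\log\cost_W$. We have not determined the constant in that case, nor the growth of $\cost$ for analytic maps, which depends on the controlled fields.

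\appendix
\section{Proofs of Section~\ref{sec:prel}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:velocity}]
We need $v_t=(T-\Id)\circ T_t^{-1}$ on $T_t(\bar\Omega)$. If $s=1$, these maps are equi-Lipschitz, and we extend them and multiply by a cut-off. If $s>1$, we extend $T$ to an element of $\Lip^s(\R^n)$. The symmetric part of $DT$ is uniformly positive on a convex open neighborhood $O$ of $\bar\Omega$. Hence the maps $T_t|_O$ are uniformly bi-Lipschitz diffeomorphisms, with inverses bounded in $\Lip^s$. Take $\chi\in C_c^\infty(O)$ equal to $1$ on $\bar\Omega$, and extend $v_t:=(\chi\,(T-\Id))\circ T_t^{-1}$ by zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
In (a), consider the broken curve that follows each $Z_i$ for a unit time and then jumps by at most $\omega$. It stays within $S+N\omega$ of $x$. Freezing the fields at $x$ changes its end-point by at most $S(S+N\omega)$, and the jumps contribute at most $N\omega$. In (b), the distances $d_i$ between the orbits satisfy $d_0=0$ and $d_i\leq(1+b/N)d_{i-1}+\omega$.
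\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complex}]
For (a), write a non-real point of $B(x,\vartheta r)$ as $x'+\mathrm iy$, and consider $\lambda\mapsto f(x'+\lambda y/|y|)$ on the upper half-disc of radius $r/2$. If $\vartheta$ is small, the harmonic measure of the diameter, seen from $\mathrm i|y|$, is at least $6/7$. The claim follows from the subharmonicity of $\log|f|$ (the two-constants theorem, see \cite{Ra}).

For (b), the Taylor polynomial $P$ of degree $q$ of $f-f(x)$ approximates it within $C_qA(r'/r)^q$ on $B(x,2r')$. By scaling and by the equivalence of norms in finite dimension, $\|P\|_{B(x,2r')}\leq C_q\|P\|_{B_\R(x,r')}$. We conclude with the Cauchy estimate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bernstein}]
By Bernstein's lemma \cite{Ra}, a polynomial of degree $d$ in one variable that is bounded by $1$ on $[-1,1]$ is bounded by $e^{d|\tau|}$ at $z=\cos(\theta+\mathrm i\tau)$. We have $|\cos\theta|\leq|\mathrm{Re}\,z|\leq1-b$, so that $|\mathrm{Im}\,z|=|\sin\theta\sinh\tau|\geq\sqrt b\,|\tau|$. We apply this to each variable in turn.
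\end{proof}

\end{document}
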